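# Privacy and replicability: Publishing statistics from databases with endogenous participation

Claude

*Autonomous unpublished manuscript*

We ask which statistical tasks can be solved when individuals choose whether to contribute their data, nobody is paid, and the result is published to everyone. Each agent sees her own record before deciding, and her privacy requirement may be correlated with it. She weighs the accuracy of the result against what it reveals about her contribution, measured by squared Hellinger distance. The number of available agents is uncertain.

For finite tasks with i.i.d. records, bounded privacy requirements and small constant loss, the answer is *replicability*. If for every prior some mechanism has an accurate Bayes-Nash equilibrium with $N$ agents, then the task has a replicable algorithm using $N$ samples. Conversely, a replicable algorithm using $n$ samples yields an opt-in mechanism that has an accurate equilibrium with $O(n\log^2 n)$ agents. This mechanism is tailored to the commonly known distributions and assumes that records can be withheld but not falsified. Each direction increases the loss by a constant factor. Our construction also removes the logarithmic factors from the best known composition theorem for replicable algorithms.

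## 1. INTRODUCTION

The theory of private data analysis usually starts from a database that has already been collected. When collection depends on consent, however, the choice of computation affects who is in the database. Ghosh and Ligett [2013] made this dependence into a game: an analyst announces a noisy computation, and each individual joins if the crowd she expects gives her enough privacy. They described the equilibria for averages and similar statistics perturbed by Laplace noise.

Behind their model is a more basic question: *what can be learned at all from people who are free to stay out?* Answering it involves three directions that they left open, namely arbitrary mechanisms, populations of unknown size, and privacy requirements that are correlated with the data. It also involves free riding. Their utility model reserves the benefit of the computation for participants, whereas a published statistic helps everyone.

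These issues interact. In a large population, one person's contribution barely improves the result, so she will accept very little exposure. Those who are most exposed hold the most influential records, and the analyst can least afford to lose them. An agent may even improve the result by withholding a record that she thinks is misleading.

**Our contributions.** We characterize the number of agents needed for any finite statistical task, over all mechanisms without payments, in terms of a notion that involves neither incentives nor privacy. An algorithm is *replicable* [Impagliazzo et al. 2022] if two runs on independent samples, with the same random seed, usually return the same output. Let $n_{\rm rep}(L)$ be the number of samples that a replicable algorithm needs for expected loss $L$. Let $N_{\rm vol}(L)$ be the number of agents needed to achieve loss $L$ in some equilibrium of some mechanism, under the worst prior. For every sufficiently small constant $L$, Theorem 3.1 gives
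$$n_{\rm rep}(2L)\le N_{\rm vol}(L),\qquad N_{\rm vol}(13L)=O\big(n_{\rm rep}(L)\log^2 (2n_{\rm rep}(L))\big).$$
The constant does not depend on the task or on the sizes of its domain and range. The theorem assumes uncertain turnout, bounded privacy requirements, and a privacy cost equal to the squared Hellinger distance between the outputs with and without the agent.

The first inequality says that free riding forces replicability. It holds whether or not agents can lie, and for any larger privacy cost, including the differential privacy parameter. The second says that replicability is, up to logarithms, the only obstacle. It needs only a pre-announced computation and a yes-or-no decision from each agent, although the analyst must know the prior distributions and records must be verifiable. In a variant where consent precedes data collection, we remove both the logarithms and the dependence on the prior (§3.4).

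Bounds on replicable sample complexity thus become bounds for mechanism design. For example, estimating $d$ attribute frequencies takes $\tilde\Theta(d)$ volunteers, compared with $O(\log d)$ records that are simply handed to the analyst. In the other direction, our construction shows that replicable algorithms using $n_1,\dots,n_J$ samples can be combined into one $\rho$-replicable algorithm using $O(\sum_j n_j/\rho^2)$ samples (§3.5).

### 1.1. Related work

Among the successors of Ghosh and Ligett [2013], the closest is Bassily et al. [2026], who study coalitions that estimate a mean for the benefit of their own members. Estimation as a public good with privacy costs is studied by Chessa et al. [2015] for means and by Gast et al. [2020] for linear regression. Those papers analyze particular estimators and games. We optimize over all mechanisms, for an arbitrary finite task.

Correlation between privacy costs and data has been studied mainly with payments [Ghosh and Roth 2011; Fleischer and Lyu 2012; Nissim et al. 2014]. Like Fleischer and Lyu, we assume that the conditional distribution of costs given the data is known, and we use it to equalize inclusion rates. Xiao [2013] and Chen et al. [2013] tie privacy costs to the information that a mechanism actually reveals, as we do.

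It is classical that few agents can be pivotal for a public good [Mailath and Postlewaite 1990; Al-Najjar and Smorodinsky 2000]; see Xi and Xie [2021] for recent bounds. The effect is stronger under aggregate uncertainty [Chamberlain and Rothschild 1981]. Our Lemma 3.2 is an argument of this kind, with privacy in place of money.

Bun et al. [2023] showed that replicability and approximate differential privacy are equivalent up to a roughly quadratic change in sample size, and that the quadratic gap can occur. They and Kalavasis et al. [2023] use correlated sampling to turn stable output distributions into replicable outputs, a step that we borrow. Banihashem et al. [2026] proved the first nearly linear composition theorem for replicability. Running a replicable algorithm twice and keeping the answer if the runs agree is used to bound mutual information in [arXiv:2612.46744]. Section 3.2 uses a normalized form of this test, averaged over subsamples. To our knowledge, replicability has not previously been shown to characterize what participation incentives allow.

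## 2. MODEL

An analyst commits to a mechanism and invites contributions. She cannot tell someone who declines from someone who was never available. Each available agent sees her own record and decides what to send, if anything. The mechanism then publishes one output.

### 2.1. A mathematical model

**Tasks.** A task consists of finite sets $X$ and $Y$ and a measurable loss $\ell(P,y)\in[0,1]$, defined for distributions $P$ on $X$ and outputs $y\in Y$. A promise on $P$ is expressed by setting the loss to zero where the promise fails. The analyst may publish nothing, written $\bot$, with $\ell(P,\bot)=1$. We write $u=1-\ell$, and extend both functions to random outputs by taking expectations.

**The population.** There are $N$ agents. Nature draws $P$ from a prior $\pi$ and, independently, a turnout rate $q\in[0,1]$ from a continuously differentiable density $g$. We express uncertainty about turnout by assuming that, for a constant $\kappa$,
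$$g(q)\le\kappa\qquad\text{and}\qquad (q\,g(q))'\le\kappa\, g(q)\qquad\text{for all }q. \tag{1}$$
The uniform density satisfies (1) with $\kappa=1$. Every Beta density with positive integer parameters satisfies it for some $\kappa$.

Given $(P,q)$, the agents are independent, and each is *present* with probability $q$. A present agent $i$ has a record $x_i\sim P$ and a privacy requirement $r_i\sim F(\cdot\mid x_i)$. As in Ghosh and Ligett's model, $r_i$ is the ratio of her value for the output to her unit cost of privacy, so a larger $r_i$ means more tolerance. The dependence of $F$ on the record is arbitrary, subject to two conditions:

- $0<r_i\le r_{\max}$;
- for some $r_0\in(0,1]$, we have $\Pr[r_i\ge r_0\mid x_i=x]\ge 1/2$ for every $x$.

The distributions $\pi,g,F$ are commonly known. A present agent observes only her own presence and her type $(x_i,r_i)$.

**Mechanisms.** Each agent has a finite set of messages. The messages that she can send may depend on her record, which covers both verifiable and unverifiable data. She can always send $\emptyset$, meaning silence, and absent agents send $\emptyset$. A mechanism maps each message profile $z$ to a distribution $M(z)$ on $Y\cup\{\bot\}$. We write $z^{-i}$ for $z$ with its $i$th message replaced by $\emptyset$.

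In an *opt-in mechanism*, an agent either submits her true record or stays silent, and the output depends only on the multiset of submitted records.

### 2.2. Modeling privacy

Let $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ denote Hellinger distance. The utility of agent $i$ is
$$r_i\,u(P,M(z))-H^2\big(M(z),M(z^{-i})\big).$$
To interpret the cost, consider an observer who knows all other messages and thinks it equally likely that $i$ sent $z_i$ or stayed silent. Up to absolute constant factors, the cost is the mutual information between the output and that bit [Topsøe 2000]. Silence costs nothing.

We use four standard facts. Total variation distance satisfies $\mathrm{TV}\le H$. The function $H^2$ is jointly convex, does not increase under post-processing, and is subadditive over product distributions.

**Alternative modeling choices.** The results of §3.1 hold, with the same proofs, for every cost that vanishes on silence and is at least $H^2$. Examples are Kullback-Leibler divergence and the parameter $\varepsilon$ of differential privacy under addition or removal of one message. Our existence results are for the Hellinger cost.

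### 2.3. Replicability

An algorithm $A$ with $n\ge1$ samples and random seed $\omega$ is *$\rho$-replicable* if, for every $P$,
$$\Pr[A(S;\omega)\ne A(S';\omega)]\le\rho,$$
where $S,S'\sim P^n$ and $\omega$ are independent. It *has loss at most $L$* if $\mathbb E\,\ell(P,A(S;\omega))\le L$ for every $P$.

We will use *correlated sampling* [Kleinberg and Tardos 2002; Holenstein 2007]. On a finite set, one seed can be used to sample from every distribution, in such a way that the samples from any $p$ and $p'$ differ with probability at most $2\,\mathrm{TV}(p,p')$.

## 3. EQUILIBRIUM ANALYSIS

An equilibrium is a Bayes-Nash equilibrium, possibly mixed or asymmetric. Its loss is $\mathbb E\,\ell(P,M(z))$.

Fix a task, $g$ and $F$. Let $N_{\rm vol}(L)$ be the least $N$ such that, for every prior, some mechanism has an equilibrium with loss at most $L$. Let $n_{\rm rep}(L)$ be the least sample size of a $\frac14$-replicable algorithm with loss at most $L$.

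THEOREM 3.1. *Let $0<L\le\min\{1/120,\ 1/(576\kappa r_{\max})\}$. For every task,*
$$n_{\rm rep}(2L)\le N_{\rm vol}(L)\qquad\text{and}\qquad N_{\rm vol}(13L)=O(\nu\log^2\nu),\quad\text{where }\ \nu=\frac{\kappa\, n_{\rm rep}(L)}{r_0^2L^2}.$$
*The hidden constant is absolute, and opt-in mechanisms achieve the second bound.*

The two bounds follow from Theorems 3.3 and 3.5 respectively.

### 3.1. Accurate equilibria are replicable

We first show that the total privacy cost accepted by the population does not grow with its size.

LEMMA 3.2. *In any equilibrium with loss at most $L$,*
$$\sum_{i=1}^N\mathbb E\,H^2\big(M(z),M(z^{-i})\big)\le\kappa\, r_{\max}L .$$

PROOF. Let $D_i=\ell(P,M(z^{-i}))-\ell(P,M(z))$. A present agent can stay silent, so her expected privacy cost, given her type, is at most $r_i\,\mathbb E[D_i\mid\text{type}]$. Since $r_i>0$, this conditional expectation is nonnegative, and we may replace $r_i$ by $r_{\max}$. An absent agent has zero cost and $D_i=0$. The sum in the lemma is therefore at most $r_{\max}\sum_i\mathbb E D_i$.

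Let $\bar\ell(P,q)$ be the expected loss given $(P,q)$. Given $(P,q)$, the messages are independent. The law of $z_i$ is $(1-q)\delta_\emptyset+q\sigma_i^P$, where $\sigma_i^P$ does not depend on $q$. The product rule gives
$$\sum_i\mathbb E[D_i\mid P,q]=-q\,\partial_q\bar\ell(P,q).$$
Integrating by parts and using (1),
$$-\int_0^1 q\,g\,\partial_q\bar\ell\,dq=-g(1)\bar\ell(P,1)+\int_0^1(qg)'\,\bar\ell\,dq\le\kappa\int_0^1 g\,\bar\ell\,dq .$$
Averaging over $P$ completes the proof. □

THEOREM 3.3 (NECESSITY). *Suppose that for every finitely supported prior, some mechanism with $N$ agents has an equilibrium with loss at most $L>0$. Then there is a $6\sqrt{\kappa r_{\max}L}$-replicable algorithm with $N$ samples and loss at most $2L$.*

PROOF. Fix such a prior $\pi$, with its mechanism and equilibrium, and condition on $(P,q)$. The Efron-Stein inequality [Efron and Stein 1981] bounds the variance of a function $W$ of independent variables by $\sum_i\mathbb E(W-W_i)^2$, for any $W_i$ not depending on the $i$th variable. Apply it to each coordinate of $\sqrt{M(z)}$. For a conditionally independent copy $z'$ of $z$, we get
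$$\mathbb E\,H^2(M(z),M(z'))\le2\sum_i\mathbb E\,H^2(M(z),M(z^{-i})).$$
After averaging over $(P,q)$, Lemma 3.2 gives $\mathbb E\,\mathrm{TV}(M(z),M(z'))\le\delta$, where $\delta=\sqrt{2\kappa r_{\max}L}$.

Let $A_\pi$ be the algorithm that, given $N$ records, draws $q$, the presence indicators, the requirements and the equilibrium messages, and then runs $M$. It replaces $\bot$ by a fixed element of $Y$. This simulation does not need to know $P$. For any map $A$ from $X^N$ to distributions on $Y$, set
$$J(A,P)=\frac{\mathbb E\,\ell(P,A(S))}{L}+\frac{\mathbb E\,\mathrm{TV}(A(S),A(S'))}{\delta},\qquad S,S'\sim P^N\text{ independent}.$$
Couple two runs of $A_\pi$ so that they share $q$ and are otherwise independent. Convexity of total variation then gives $\mathbb E_{P\sim\pi}J(A_\pi,P)\le2$.

The maps $A$ form a compact convex set on which $J(\cdot,P)$ is convex and continuous. By the minimax theorem [Sion 1958], for each finite set of distributions $P$, some $A$ has $J(A,P)\le2$ throughout that set. By compactness, one $A$ has $J(A,P)\le 2$ for all $P$. Run this $A$ with correlated sampling. Its loss is at most $2L$, and two runs disagree with probability at most $4\delta\le6\sqrt{\kappa r_{\max}L}$. □

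### 3.2. Making a replicable algorithm private

Lemma 3.2 shows what the converse requires: a computation whose privacy costs, summed over all participants, are a small constant. It must also accept databases of every size. The idea is to choose an output with probability proportional to the chance that two subsamples agree on it. For each seed, the square root of that chance is an average over subsamples, and averages are insensitive to single records.

We write $S-i$ for the database $S$ without record $i$.

LEMMA 3.4. *Let $A$ be $\frac14$-replicable with $n$ samples, and let $m\ge2n$ be an integer. There is a map $B$ from finite multisets of records to distributions on $Y\cup\{\bot\}$, which outputs $\bot$ whenever $|S|\le m$, with the following properties.*

(a) *For all $S$ and $i$, $H(B(S),B(S-i))\le12n/m$.*

(b) *For all $P$ and $k$, if $S\sim P^k$ then $\sum_{i=1}^k\mathbb E\,H^2(B(S),B(S-i))\le72n/m$.*

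(c) *For all $P$ and $k\ge2m$, if $S,S'\sim P^k$ are independent, then $\Pr[B(S)=\bot]\le n/m$ and $\mathbb E\,H^2(B(S),B(S'))\le4n/m$. Moreover, each $y\in Y$ is at most $8$ times as likely under $B(S)$ as under $A$ run on a sample from $P^n$.*

PROOF. Work in the Hilbert space of functions of $(\omega,y)$ with $\|v\|^2=\mathbb E_\omega\sum_yv(\omega,y)^2$. For $\mathbf x\in X^n$, let $e_{\mathbf x}(\omega,y)=\mathbf 1\{A(\mathbf x;\omega)=y\}$. This is a unit vector. For $\mathbf x\sim P^n$, the quantity $\|\mathbb Ee_{\mathbf x}\|^2$ is the probability that two runs agree. It is at least $3/4$, so $e_{\mathbf x}$ has variance at most $1/4$.

For $|S|=k\ge n$, let $v(S)$ be the average of $e_{\mathbf x}$ over all ordered $n$-tuples of distinct positions of $S$. Let $w(S)=0$ for $k\le m$, and let $w(S)=\min\{1,k/m-1\}\,v(S)$ otherwise. Put
$$t(w)=\max\{0,\tfrac12-\|w\|\},\qquad R(w)^2=\|w\|^2+t(w)^2\ge\tfrac18 .$$
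With $w=w(S)$, let $B(S)$ output $y$ with probability $\mathbb E_\omega[w(\omega,y)^2]/R(w)^2$, and $\bot$ with probability $t(w)^2/R(w)^2$.

The unit vector $(w,t(w))/R(w)$ is the square root of a density on the pairs $(\omega,y)$ together with $\bot$, and $B(S)$ is obtained by forgetting $\omega$. The map $w\mapsto(w,t(w))$ is $\sqrt2$-Lipschitz. Normalization is $\sqrt8$-Lipschitz on vectors of norm at least $1/\sqrt8$. Hence, for any two databases,
$$H(B(S),B(S'))\le4\,\|w(S)-w(S')\|. \tag{2}$$

Parts (a) and (b) are trivial for $k\le m$. For $k>m$,
$$\|w(S)-w(S-i)\|\le\frac{\mathbf 1\{k\le2m\}}{m}+\|v(S)-v(S-i)\|. \tag{3}$$
A fraction $n/k$ of the tuples contain $i$, so the last term is at most $2n/k$. With (2), this proves (a).

For (b), we use the variance formula for U-statistics [Hoeffding 1948], applied at each $(\omega,y)$ and then integrated. It gives numbers $\gamma_1,\dots,\gamma_n\ge0$, independent of $k$, such that the variance of $v(S)$ for $S\sim P^k$ is
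$$V_k=\sum_{j=1}^n\gamma_j\binom nj\Big/\binom kj .$$
Here $\sum_j\gamma_j=V_n\le1/4$. Since $v(S)$ is the average of the vectors $v(S-i)$,
$$\sum_i\mathbb E\|v(S)-v(S-i)\|^2=k(V_{k-1}-V_k)=\sum_jj\gamma_j\frac{\binom nj}{\binom{k-1}j}\le\sum_jj\gamma_j\Big(\frac nm\Big)^j\le\frac n{4m}.$$
The last step uses $n/m\le1/2$. By (2) and (3), the sum in (b) is at most $16\,(4/m+n/(2m))\le72n/m$.

For (c), we have $w=v$ and $V_k\le n/(8m)$. The output $\bot$ requires $\|v\|<1/2$, while $\|\mathbb Ev\|\ge\sqrt3/2$. Chebyshev's inequality bounds its probability by $4V_k/(\sqrt3-1)^2\le n/m$. By (2), $\mathbb E\,H^2(B(S),B(S'))\le32V_k\le4n/m$. Finally, $0\le v(\omega,y)\le1$, so $B(S)$ gives $y$ probability at most $8\,\mathbb E_\omega v(\omega,y)$. Taking the expectation over $S$ proves the last claim. □

### 3.3. Equilibrium existence

THEOREM 3.5 (SUFFICIENCY). *Suppose that a task has a $\frac14$-replicable algorithm with $n$ samples and loss at most $L$, where $0<L\le1/120$, and that*
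$$N\ge10^5\,\frac{\kappa\,n\ln^2(2N)}{r_0^2L^2}.$$
*Then for every prior $\pi$ there is an opt-in mechanism, depending on $\pi$, $g$ and $F$, that has a symmetric equilibrium with loss at most $13L$.*

Announcing $B$ is not enough. Lemma 3.4 controls the average privacy cost, but holders of particular records may pay much more. Also, a record's effect on accuracy can be negative, and of order $H$ rather than $H^2$. We need the holders of *every* record to be willing to join. We first satisfy an arbitrary weighted average of these constraints, and then apply the minimax theorem.

Throughout this subsection, set
$$\lambda=\ln(2N),\qquad\eta=\frac{r_0L}3,\qquad m=\Big\lceil\frac{13000\,n\lambda^2}{r_0^2L}\Big\rceil,\qquad T=\frac{72n}m,\qquad h=\frac{12n}m,$$
and take $B$ from Lemma 3.4. Then
$$\lambda>1,\qquad T\le\frac{r_0\eta}{60\lambda^2}\le L,\qquad h^2\le T,\qquad 4h\le L. \tag{4}$$

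Let $S$ be an *ideal database*: given $(P,q)$, each agent belongs to it independently with probability $q/2$, with a record drawn from $P$. Its size $k$ is independent of $P$. Since $q/2$ has density at most $2\kappa$, each value of $k$ has probability at most $2\kappa/(N+1)$. Hence
$$\Pr[k\le2m]\le6\kappa m/N\le L.$$

The next lemma says that $B$ remains accurate when we condition on the presence of a record of a given kind, however rare that kind is.

LEMMA 3.6. *We have $\mathbb E\,\ell(P,B(S))\le10L$. Further, mark each record $x_i$ of $S$ independently with probability $\mu(x_i)$, for any $\mu:X\to[0,1]$, and let $\mathcal E$ be the event that some record is marked. Then*
$$\mathbb E[\ell(P,B(S))\mathbf 1_{\mathcal E}]\le20L\Pr[\mathcal E].$$

PROOF. Condition on $P$, on $k$, and on the value of any one record. If $k>2m$, parts (a) and (c) of Lemma 3.4 bound the expected loss by $8L+n/m+h\le9L$. In all cases it is therefore at most $\beta_k=9L+\mathbf 1\{k\le2m\}$. The first claim follows from $\mathbb E\beta_k\le10L$.

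Let $p=\mathbb E_{x\sim P}\mu(x)$. Bounding $\mathbf 1_{\mathcal E}$ both by $1$ and by the number of marked records gives
$$\mathbb E[\ell(P,B(S))\mathbf 1_{\mathcal E}\mid P,k]\le\beta_k\min\{1,kp\}.$$
We also have
$$\min\{1,kp\}\le2\big(1-(1-p)^k\big)=2\Pr[\mathcal E\mid P,k]. \tag{5}$$
For fixed $P$, the sequence $\beta_k$ is nonincreasing in $k$ and $\Pr[\mathcal E\mid P,k]$ is nondecreasing. The expectation of their product is thus at most the product of their expectations. Averaging over $P$ finishes the proof. □

For an opt-in mechanism $M$, define the total benefit and the total privacy cost of the holders of record $x$ in the ideal database:
$$b_x(M)=\mathbb E\sum_{i\in S:\,x_i=x}\big[u(P,M(S))-u(P,M(S-i))\big],$$
$$c_x(M)=\mathbb E\sum_{i\in S:\,x_i=x}H^2\big(M(S),M(S-i)\big).$$

LEMMA 3.7. *For every $\theta:X\to(0,\infty)$ there is an opt-in mechanism $M$ with $\mathbb E\,\ell(P,M(S))\le13L$ and*
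$$\sum_x\theta(x)\,\big(r_0b_x(M)-c_x(M)\big)\ge0 .$$

PROOF. We delete records at rates given by $\theta$, and publish slightly more often when records of large weight are submitted. The main step is choosing how long to run the deletion.

*A family of mechanisms.* For $s\ge0$, put $a_i=s\,\theta(x_i)$ and $a_{\max}=\max_{i\in S}a_i$, with $a_{\max}=0$ if $S$ is empty. Call record $i$ *heavy* if $a_i\ge2$. Let $K$ be the number of heavy records, and define
$$Z=\sum_{i\text{ heavy}}\frac1{a_i}\le\frac K2,\qquad\varphi_s(S)=1-2L+\frac\eta\lambda\ln(1+Z)\ \in[1-2L,\,1-L].$$
Form $S^s$ by keeping each record independently with probability $e^{-a_i}$. The mechanism $M_s$ runs $B(S^s)$ with probability $\varphi_s(S)$, and otherwise outputs $\bot$.

Let $u_s(S)$ be the expectation of $u(P,B(S^s))$ over the deletions, and let
$$U(s)=\mathbb E[\varphi_s(S)u_s(S)]$$
be the expected value of $u$ under $M_s$. Since $u_s(S)$ is affine in each survival probability,
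$$s\,\partial_su_s(S)=-\sum_ia_i\big(u_s(S)-u_s(S-i)\big). \tag{6}$$
Lemma 3.4(a) gives $|u_s(S)-u_s(S-i)|\le h$.

*Choosing $s$.* All derivatives in $s$ below are right derivatives. Let
$$G(s)=\Pr[K\ge1],\qquad\Gamma(s)=\mathbb E\min\{1,(a_{\max}/2)^{1/\lambda}\}.$$
Then $G\le\Gamma\le1$, the function $\Gamma$ is continuous, and $s\Gamma'=(\Gamma-G)/\lambda$ for $s>0$. The function $U$ is right-continuous and piecewise smooth. Its only possible jumps are at the finitely many points $2/\theta(x)$, and they are upward. Thus
$$\Psi(s)=U(s)+\eta\Gamma(s)-U(0)$$
is upper semicontinuous.

Near $s=0$, the function $U$ is smooth and $\Gamma$ is a positive multiple of $s^{1/\lambda}$. Hence $\Psi(s)>0$ for small $s>0$. As $s\to\infty$ all records are deleted and $U(s)\to0$, whereas $U(0)\ge1-12L$ by Lemma 3.6. Hence $\Psi(s)<0$ for large $s$.

There is therefore a largest $s$ with $\Psi(s)\ge0$. It is positive and satisfies $\Psi'(s)\le0$. Fix this $s$, and write $G$ and $\Gamma$ for their values there. We have
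$$U(s)\ge U(0)-\eta\Gamma,\qquad-sU'(s)\ge\frac\eta\lambda(\Gamma-G). \tag{7}$$
In particular, $M_s$ has loss at most $12L+\eta\le13L$.

*Accuracy when heavy records are present.* A higher chance of publication rewards an agent only if the output is accurate. We check that it is accurate on the event $K\ge1$, which may be very rare.

We have $U(s)\le(1-2L)\,\mathbb Eu_s(S)+\eta G$ and $U(0)=(1-2L)\,\mathbb Eu_0(S)$. So (7) implies
$$\mathbb Eu_s(S)\ge\mathbb Eu_0(S)-3\eta\Gamma\ge\mathbb Eu_0(S)-L\Gamma. \tag{8}$$
Mark a record if it is heavy or deleted, and let $\mathcal E$ be the event that some record is marked. Record $i$ is marked with probability at most $a_i$. Therefore
$$\Pr[\mathcal E]\le\mathbb E\min\{1,Na_{\max}\}\le\mathbb E\min\{1,(Na_{\max})^{1/\lambda}\}\le(2N)^{1/\lambda}\,\Gamma=e\Gamma .$$
Outside $\mathcal E$ we have $S^s=S$, so the entire change in loss bounded in (8) occurs on $\mathcal E$. Since $K\ge1$ implies $\mathcal E$, Lemma 3.6 gives
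$$\mathbb E\big[(1-u_s(S))\mathbf 1\{K\ge1\}\big]\le\mathbb E\big[\ell(P,B(S^s))\mathbf 1_{\mathcal E}\big]\le20L\Pr[\mathcal E]+L\Gamma\le56L\Gamma. \tag{9}$$

*The benefit.* Let $\Delta_i=\varphi_s(S)-\varphi_s(S-i)$. This is zero unless $i$ is heavy, in which case
$$\frac\eta\lambda\cdot\frac1{a_i(1+Z)}\le\Delta_i\le\frac\eta\lambda\cdot\frac1{a_i(\frac12+Z)}. \tag{10}$$
Also $s\,\partial_s\varphi_s(S)=-\frac\eta\lambda\frac Z{1+Z}$. Combining this with (6),
$$\begin{aligned}
s\sum_x\theta(x)b_x(M_s)&=\mathbb E\sum_ia_i\Big[\varphi_s(S)\big(u_s(S)-u_s(S-i)\big)+\Delta_i\,u_s(S-i)\Big]\\
&=-sU'(s)+\mathbb E\Big[\sum_ia_i\Delta_i\,u_s(S-i)-\frac\eta\lambda\,\frac{Z\,u_s(S)}{1+Z}\Big].
\end{aligned}$$
The last bracket vanishes if $K=0$. If $K\ge1$, put $\xi=\max\{0,u_s(S)-h\}$, so that $u_s(S-i)\ge\xi$ and $u_s(S)\le\xi+h$. By (10) and $Z\le K/2$, the bracket is at least
$$\frac\eta\lambda\Big(\frac{K-Z}{1+Z}\,\xi-h\Big)\ge\frac\eta\lambda\Big(\frac\xi3-h\Big)\ge\frac\eta\lambda\cdot\frac{u_s(S)-4h}3 .$$
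Now (4), (7) and (9), together with $G\le\Gamma$, give
$$s\sum_x\theta(x)b_x(M_s)\ge\frac\eta\lambda\Big(\Gamma-G+\frac{G-57L\Gamma}3\Big)\ge\frac\eta\lambda\cdot\frac{(1-57L)\Gamma}3\ge\frac{\eta\Gamma}{6\lambda}. \tag{11}$$

*The cost.* Let $C_i=H^2(B(S^s),B(S^s-i))$ if record $i$ survives, and $C_i=0$ otherwise. Two coins with biases in $[L,1-L]$ that differ by $\Delta$ have squared Hellinger distance at most $\Delta^2/(2L)$. Subadditivity, post-processing and convexity therefore give
$$s\sum_x\theta(x)c_x(M_s)\le\mathbb E\sum_i\frac{a_i\Delta_i^2}{2L}+\mathbb E\sum_ia_iC_i. \tag{12}$$
By (10),
$$\sum_ia_i\Delta_i^2\le\frac{\eta^2}{\lambda^2}\cdot\frac{Z}{(\frac12+Z)^2}\le\frac{\eta^2}{2\lambda^2}\,\mathbf 1\{K\ge1\}.$$
So the first term of (12) is at most $\eta^2G/(4L\lambda^2)\le r_0\eta\Gamma/(12\lambda)$.

For the second term, use $a_i\le\lambda\min\{1,a_i\}+a_i\mathbf 1\{a_i>\lambda\}$, and condition on $(P,k)$. Given which positions survive, the surviving records are i.i.d. from a reweighting of $P$. Lemma 3.4(b) holds for every distribution, so $\mathbb E[\sum_iC_i\mid P,k]\le T$. Each $C_i$ is also at most $h^2\le T$. For $t\in(0,1)$, let $p_t=\Pr_{x\sim P}[s\theta(x)>t]$. These two bounds and (5) give
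$$\mathbb E\Big[\sum_{i:\,a_i>t}C_i\ \Big|\ P,k\Big]\le T\min\{1,kp_t\}\le2T\Pr[a_{\max}>t\mid P,k].$$
Integrating over $t$ and using $\mathbb E\min\{1,a_{\max}\}\le2\Gamma$, we obtain
$$\mathbb E\sum_i\min\{1,a_i\}\,C_i\le4T\Gamma.$$
Next, record $i$ survives with probability $e^{-a_i}$, and $ae^{-a}\le\lambda e^{-\lambda}=\lambda/(2N)$ for $a>\lambda$. Hence
$$\mathbb E\sum_ia_i\mathbf 1\{a_i>\lambda\}\,C_i\le\tfrac12\lambda T\Pr[a_{\max}>1]\le\lambda T\Gamma .$$
By (4), the second term of (12) is at most $5\lambda T\Gamma\le r_0\eta\Gamma/(12\lambda)$.

The right side of (12) is thus at most $r_0\eta\Gamma/(6\lambda)$. Comparison with (11) shows that $M=M_s$ satisfies the lemma. □

PROOF OF THEOREM 3.5. The opt-in mechanisms with loss at most $13L$ on the ideal database form a compact convex set. Each $b_x$ is linear on this set, and each $c_x$ is convex and continuous. By Lemma 3.7 and continuity in $\theta$,
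$$\max_M\sum_x\theta(x)\big(r_0b_x(M)-c_x(M)\big)\ge0$$
for every probability vector $\theta$. The minimax theorem gives a single $M$ in the set with
$$r_0\,b_x(M)\ge c_x(M)\ge0\qquad\text{for every }x. \tag{13}$$

It remains to handle agents with $r_i<r_0$, who may join at rates that depend on their records. Discard from X the records that have probability zero under the prior. For $f\in[\frac12,1]^X$, let $M^f$ keep each submitted record $x$ independently with probability $1/(2f(x))$, and then apply $M$. If present holders of $x$ participate with probability $f(x)$, the kept records form an ideal database. The loss is then at most $13L$.

Consider a present agent with record $x$ when the others behave in this way. The likelihood of her observation is proportional to $qP(x)$, since her requirement adds no information given $x$. Her posterior is therefore that of a holder of $x$ in the ideal database. Let $N_x$ be the expected number of such holders. Participating raises her expected value of $u$ by
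$$b^f(x)=\frac{b_x(M)}{2f(x)N_x}.$$
By convexity, her expected privacy cost $c^f(x)$ is at most $c_x(M)/(2f(x)N_x)$. By (13), participation is a best response whenever $r_i\ge r_0$.

Let all such types participate, and let the remaining types choose any best response. The possible participation rates of holders of $x$ form the interval with endpoints
$$\Pr\big[r\ge r_0\text{ or }r\,b^f(x)>c^f(x)\ \big|\ x\big]\qquad\text{and}\qquad\Pr\big[r\,b^f(x)\ge c^f(x)\ \big|\ x\big].$$
This interval is nonempty and lies in $[\frac12,1]$. Since $b^f$ and $c^f$ are continuous in $f$, its left endpoint is lower semicontinuous and its right endpoint is upper semicontinuous. The correspondence from $f$ to the product of these intervals thus has a closed graph and nonempty convex values. By Kakutani's theorem [Kakutani 1941] it has a fixed point $f$, which gives the required equilibrium of $M^f$. □

### 3.4. Consent before collection

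In a prospective study, people enroll before their records exist. Their decisions then cannot depend on their records, and the computation $B$ can be announced as it stands.

PROPOSITION 3.8. *Suppose that $q$ is uniform, that requirements are independent of records and always at least $r_0$, and that agents decide before seeing their records. Suppose that the task has a $\frac14$-replicable algorithm with $n$ samples and loss at most $L\in(0,1/120]$, and that $N\ge8n/(r_0L^2)$. Then there is one opt-in mechanism for which, under every prior, participation by all present agents is an equilibrium with loss at most $30L$.*

PROOF. Use $B$ with $m=\lceil10L(N+1)\rceil$. Then $72n/m\le r_0L$ and $2m\le21L(N+1)\le N$. Fix $P$, and let $\bar u_k$ be the expected value of $u$ on $k$ records. By Lemma 3.4, $\bar u_k=0$ for $k\le m$, and $\bar u_k\ge1-9L$ for $k\ge2m$.

The number of present agents is uniform on $\{0,\dots,N\}$, so the loss is at most $21L+9L$. The total expected benefit from participating is
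$$\frac1{N+1}\sum_{k=1}^Nk(\bar u_k-\bar u_{k-1})=\bar u_N-\frac1{N+1}\sum_{k=0}^N\bar u_k\ge(1-9L)-(1-10L)=L.$$
The total expected privacy cost is at most $r_0L$, by Lemma 3.4(b). These bounds hold for every $P$. By symmetry, each present agent therefore weakly prefers to participate. □

### 3.5. Consequences

Banihashem et al. [2026] combine $J$ algorithms, each $10^{-4}$-replicable with failure probability $\beta$, into one $\rho$-replicable algorithm. It uses $O(\rho^{-2}\sum_jn_j\cdot\mathrm{polylog}(J/\rho\beta))$ samples and has failure probability $O(J\sqrt\beta\log(J/\rho\beta))$. Lemma 3.4 removes the logarithms and reduces the failure probability to $9J\beta$.

COROLLARY 3.9. *Consider $J$ tasks on a common domain, fixed in advance. Suppose that task $j$ has a $\frac14$-replicable algorithm $A_j$ with $n_j$ samples and loss at most $L_j$. For every $\rho\in(0,1)$, there is a $\rho$-replicable algorithm with $2\lceil25\sum_jn_j/\rho^2\rceil$ samples that answers all the tasks, with loss at most $9L_j$ on task $j$.*

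PROOF. Let $m=\lceil25\sum_jn_j/\rho^2\rceil$, and build $B_j$ from $A_j$ by Lemma 3.4. Given a sample $S$ of size $2m$, use correlated sampling to draw from the product of the distributions $B_j(S)$. If coordinate $j$ is $\bot$, replace it by a run of $A_j$ on the first $n_j$ records. By Lemma 3.4(c), the loss on task $j$ is at most $8L_j+L_j$.

For two independent samples, the expected squared Hellinger distance between the product distributions is at most $4\sum_jn_j/m\le4\rho^2/25$. The two draws therefore differ with probability at most $4\rho/5$. The first draw contains $\bot$ with probability at most $\rho^2/25$. Outside these two events, the final outputs agree. □

As an example of Theorem 3.1, consider estimating the $d$ coordinate means of a distribution on $\{0,1\}^d$. Bun et al. [2023] prove that, for some constant $c>0$, every $c$-replicable algorithm that estimates all the means to within $c$, with failure probability at most $c$, needs $\tilde\Omega(d)$ samples. A single mean can be estimated $\frac14$-replicably to constant accuracy, with failure probability $\beta$, from $O(\log(1/\beta))$ samples [Impagliazzo et al. 2022]. So Corollary 3.9 gives an upper bound of $O(d\log d)$ for all $d$ means.

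Take $Y$ to be a sufficiently fine grid, and let the loss indicate that some estimate is off by more than $c$. For fixed $\kappa,r_0,r_{\max}$ and every sufficiently small constant $L$, Theorems 3.3 and 3.5 give
$$N_{\rm vol}(L)=\tilde\Theta(d).$$
An analyst who already holds the data needs only $O(\log d)$ records. Voluntary participation can thus increase the required population exponentially, whichever mechanism is used.

## 4. FURTHER DIRECTIONS

Within this model, an analyst can determine how many volunteers a task needs, up to logarithmic factors, by studying its replicable sample complexity. Several restrictions of the result suggest further questions.

### 4.1. Simpler mechanisms

The mechanism of Theorem 3.5 comes from a minimax argument and a fixed point, and we make no claim that it can be found efficiently. We do not know whether the factor $\log^2n$ is necessary when agents see their records. We also do not know how many agents are needed in that case if one mechanism must serve every prior.

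### 4.2. Equilibrium selection

Theorem 3.5 provides one accurate equilibrium, and the game may have others. It would be useful to know whether a comparable population suffices to make every equilibrium with positive participation accurate.

### 4.3. Other directions

Theorem 3.3 allows agents to falsify their records, while Theorem 3.5 does not. Whether replicability suffices without verification is open. Finally, the necessity bound is informative only when $\kappa r_{\max}L$ is small. With sharply predictable turnout or very high values, the population may tolerate more total exposure, and a weaker notion of stability may take the place of replicability.

## REFERENCES

AL-NAJJAR, N. AND SMORODINSKY, R. 2000. Pivotal players and the characterization of influence. *Journal of Economic Theory 92*.

arXiv:2612.46744. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. Preprint.

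BANIHASHEM, K., BATENI, M., ESFANDIARI, H., GOUDARZI, S., AND HAJIAGHAYI, M. 2026. Replicable composition. *arXiv:2604.10423*.

BASSILY, R., DONAHUE, K., SEN, D., ZHAO, A., AND ZIANI, J. 2026. Data sharing with endogenous choices over differential privacy levels. *arXiv:2602.09357*.

BUN, M., GABOARDI, M., HOPKINS, M., IMPAGLIAZZO, R., LEI, R., PITASSI, T., SIVAKUMAR, S., AND SORRELL, J. 2023. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In *STOC*.

CHAMBERLAIN, G. AND ROTHSCHILD, M. 1981. A note on the probability of casting a decisive vote. *Journal of Economic Theory 25*.

CHEN, Y., CHONG, S., KASH, I., MORAN, T., AND VADHAN, S. 2013. Truthful mechanisms for agents that value privacy. In *EC*.

CHESSA, M., GROSSKLAGS, J., AND LOISEAU, P. 2015. A game-theoretic study on non-monetary incentives in data analytics projects with privacy implications. In *CSF*.

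EFRON, B. AND STEIN, C. 1981. The jackknife estimate of variance. *Annals of Statistics 9*.

FLEISCHER, L. AND LYU, Y. 2012. Approximately optimal auctions for selling privacy when costs are correlated with data. In *EC*.

GAST, N., IOANNIDIS, S., LOISEAU, P., AND ROUSSILLON, B. 2020. Linear regression from strategic data sources. *ACM Transactions on Economics and Computation 8*.

GHOSH, A. AND LIGETT, K. 2013. Privacy and coordination: Computing on databases with endogenous participation. In *EC*.

GHOSH, A. AND ROTH, A. 2011. Selling privacy at auction. In *EC*.

HOEFFDING, W. 1948. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics 19*.

HOLENSTEIN, T. 2007. Parallel repetition: Simplifications and the no-signaling case. In *STOC*.

IMPAGLIAZZO, R., LEI, R., PITASSI, T., AND SORRELL, J. 2022. Reproducibility in learning. In *STOC*.

KAKUTANI, S. 1941. A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal 8*.

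KALAVASIS, A., KARBASI, A., MORAN, S., AND VELEGKAS, G. 2023. Statistical indistinguishability of learning algorithms. In *ICML*.

KLEINBERG, J. AND TARDOS, É. 2002. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM 49*.

MAILATH, G. AND POSTLEWAITE, A. 1990. Asymmetric information bargaining problems with many agents. *Review of Economic Studies 57*.

NISSIM, K., VADHAN, S., AND XIAO, D. 2014. Redrawing the boundaries on purchasing data from privacy-sensitive individuals. In *ITCS*.

SION, M. 1958. On general minimax theorems. *Pacific Journal of Mathematics 8*.

TOPSØE, F. 2000. Some inequalities for information divergence and related measures of discrimination. *IEEE Transactions on Information Theory 46*.

XI, J. AND XIE, H. 2021. Strength in numbers: Robust mechanisms for public goods with many agents. *arXiv:2101.02423*.

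XIAO, D. 2013. Is privacy compatible with truthfulness? In *ITCS*.
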